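# Selecting Prediction Sets for Conditional Coverage with Only Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection for prediction sets: given $n$ holdout examples and $N$ set-valued predictors, choose one whose coverage is close to $1-\alpha$ *conditionally on the input*. The conditional coverage error of a single predictor cannot be estimated, and no scoring function elicits the shortest prediction interval (Brehmer & Gneiting, 2021). Existing guarantees for such sets rely on estimating the conditional law or the coverage function. We show that it suffices for one candidate to be close to the oracle highest-density set. Our algorithm compares candidates in pairs, by letting them exchange equal volumes of the label space. It attains error $O(\sqrt{\alpha\log N/n})$ with no smoothness, margin or dimension condition, and it satisfies an oracle inequality under misspecification. The rate and both constants of the oracle inequality are optimal. Variants also control the size of the set, input by input, at the same rate. Finally, every method that scores candidates one at a time fails, at every sample size.

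## 1 Introduction

Given several methods for producing prediction sets, can holdout data tell us which one to trust? The ideal is the *oracle*: at each input $x$, the smallest set containing the label with conditional probability $1-\alpha$. Suppose that one of our candidates is the oracle, an assumption we call *realizability*. In ordinary supervised learning, the corresponding assumption lets us simply pick the smallest holdout loss.

Two obstacles rule this out here. First, conditional coverage is invisible when each input occurs once. A predictor that overcovers on a random half of the inputs and undercovers on the rest can generate the same data as a perfect one. Second, no surrogate loss is available. Askanazi et al. (2018) asked how forecasts of the shortest interval should be compared, and Brehmer & Gneiting (2021) proved that scoring functions cannot do it. To our knowledge, it has remained open whether some other selection procedure succeeds without assumptions on how the conditional law varies with $x$.

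We answer this question with the **V**olume-**E**xchange **T**ournament (VET). Its organizing idea comes from the BVFT algorithm of Xie & Jiang (2021) for batch reinforcement learning: an error that cannot be estimated for one candidate may become estimable on a small partition built from *two* candidates, provided that one of them is correct. We identify such a partition and a test for prediction sets. Section 4 gives the algorithm, its guarantees and matching lower bounds. Sections 5 and 6 prove the main guarantee, and Section 7.2 shows that comparisons are unavoidable.

The results have three limitations. We control the mean absolute deviation of conditional coverage, not its worst case over inputs. We select a good candidate when a near-oracle one exists, but do not certify that one exists. Lastly, VET enumerates pairs, so it is computationally practical only for moderate $N$.

## 2 Related Work

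**Estimating the Conditional Law** Nontrivial distribution-free conditional coverage is impossible (Vovk, 2012; Lei & Wasserman, 2014; Barber et al., 2021). Methods that approach the oracle assume an accurate estimate of the conditional density or distribution function (Lei & Wasserman, 2014; Chernozhukov et al., 2021; Izbicki et al., 2022; Gao et al., 2025; Ohn, 2026). Under our assumptions, neither can be estimated consistently in the worst case. Another approach weakens the goal to coverage under a finite-dimensional family of covariate shifts (Kiyani et al., 2024; Gibbs et al., 2025). Braun et al. (2026) share our aim of avoiding density estimation, and train highest-density sets directly. We know of no finite-sample guarantee of full conditional coverage in these lines of work that holds for an arbitrary realizable class.

**Model Selection for Prediction Sets** Yang & Kuchibhotla (2021) select the narrowest conformal predictor subject to marginal coverage. The closest work is that of Zhou et al. (2026), who select by the same error measure as ours. They fit a regression estimate of each candidate's coverage function, so their selection depends on the accuracy of that regression. We remove the regression altogether.

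**Scoring Functions** Equal-tailed intervals are elicited by the quantile loss and can be learned by risk minimization (Romano et al., 2019), but they may be much longer than necessary. The shortest interval is not elicitable (Brehmer & Gneiting, 2021; Fissler et al., 2021). Those results concern averages of a loss. For finite label spaces, our Theorem 7 excludes every statistic computed from one candidate and the whole dataset.

**Tournaments** The min–max rule we use is that of the Scheffé and minimum-distance estimates (Devroye & Lugosi, 2001) and of BVFT. Its factor $3$ is known to be optimal for proper density estimation (Bousquet et al., 2019). Related comparisons have been used for off-policy evaluation (van der Laan et al., 2026) and for learning set-valued functions from positive examples (Cohen et al., 2024). Exchanging equal volumes is the classical argument behind the Neyman–Pearson lemma. Our new ingredient is Proposition 4, which turns that exchange into a bound on conditional coverage error.

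## 3 Preliminaries

### 3.1 Prediction Sets

Let $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$. Given $X=x$, the label has a density $p_x$ with respect to a known $\sigma$-finite measure $\nu$, such as counting or Lebesgue measure. All maps are assumed jointly measurable. Fix $\alpha\in(0,1/2]$.

A *set* is a function $S:\mathcal Y\to[0,1]$ with finite size $|S|:=\int S\,d\nu$. Fractional values are inclusion probabilities, which are needed for exact coverage with discrete labels. Ordinary sets are identified with their indicators. Write $P_x(f):=\int fp_x\,d\nu$ and

$$G_x(v):=\sup\{P_x(S):|S|\le v\}.$$

The function $G_x$ is nondecreasing, and it is concave because sets can be averaged. Define the *deviation* and the *regret* of $S$ at $x$ by

$$d_x(S):=P_x(S)-(1-\alpha),\qquad r_x(S):=G_x(|S|)-P_x(S)\ge0.$$

The regret is the coverage that could be gained without increasing the size. An *oracle set* has $d_x=r_x=0$. Equivalently, it has coverage $1-\alpha$ and satisfies $\mathbf 1\{p_x>t\}\le S\le\mathbf 1\{p_x\ge t\}$ almost everywhere, for some $t$. Its size $v^\star(x)$ is the smallest that permits coverage $1-\alpha$.

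### 3.2 The Selection Problem

A *predictor* $C$ maps inputs to sets. Let

$$\mathrm{Err}(C):=\mathbb E\,|d_X(C(X))|,\qquad \mathrm{Reg}(C):=\mathbb E\,r_X(C(X)).$$

A *selector* receives a class $\mathcal C$ of $N$ predictors and an i.i.d. sample $D$ of size $n$, and returns some $\hat C\in\mathcal C$. The class is fixed independently of $D$ and is otherwise arbitrary.

**Definition 1.** Let $\epsilon_{\mathcal C}:=\min_{C\in\mathcal C}\{3\,\mathrm{Err}(C)+4\,\mathrm{Reg}(C)\}$, and let $C^\circ$ attain the minimum. The class is *realizable* if $\epsilon_{\mathcal C}=0$.

Realizability concerns one level set of each $p_x$. The height of that level and the shape of the density on either side of it may vary arbitrarily with $x$.

## 4 Algorithm and the Guarantee

If we knew the sign of $d_x(C(x))$ at every $x$, then $\mathrm{Err}(C)$ would be the mean of an observable quantity. Comparison with the oracle reveals this sign wherever the candidate is smaller, since there it must undercover. Wherever it is larger, it may overcover by including too much, or undercover by including the wrong labels. These two effects can cancel on average, so we measure them separately.

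**Definition 2.** For sets $S$ and $T$, let

$$O:=(S-T)_+,\quad R:=(T-S)_+,\quad a:=|O|,\quad b:=|R|,\quad \sigma:=\operatorname{sign}(a-b)\in\{-1,0,1\}.$$

Note that $a-b=|S|-|T|$. The *exchange* and the *test statistic* are the following functions of $y$:

$$g_{S,T}:=\frac{aR-bO}{\max(a,b)},\qquad z_{S,T}:=\sigma\,\big(S-(1-\alpha)\big)+(1+\sigma)\,g_{S,T}.$$

We set $g_{S,T}=0$ if $a=b=0$.

Adding $g_{S,T}$ to $S$ trades part of $S\setminus T$ for an equal volume of $T\setminus S$. For ordinary sets, the statistic is constant on each of the four cells generated by $S$ and $T$.

> **Algorithm 1: Volume-Exchange Tournament (VET)**
>
> 1. For all $C,C'\in\mathcal C$, compute $\hat{\mathcal E}(C;C'):=\frac1n\sum_{(x,y)\in D}z_{C(x),C'(x)}(y)$.
> 2. Return $\hat C\in\arg\min_{C\in\mathcal C}\max_{C'\in\mathcal C}\hat{\mathcal E}(C;C')$.

There are no tuning parameters. Throughout, $O(\cdot)$ hides only absolute constants, and

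$$\rho:=\frac{\ln(2N^2/\delta)}{n},\qquad \epsilon_{\rm stat}:=\sqrt{(\alpha+\epsilon_{\mathcal C})\rho}+\rho.$$

**Theorem 1.** For every $P$ and $\mathcal C$, with probability at least $1-\delta$, VET returns $\hat C$ with

$$\mathrm{Err}(\hat C)\le\min_{C\in\mathcal C}\{3\,\mathrm{Err}(C)+4\,\mathrm{Reg}(C)\}+O(\epsilon_{\rm stat}).$$

Under realizability, $n=O(\alpha\epsilon^{-2}\ln(2N/\delta))$ samples therefore give $\mathrm{Err}(\hat C)\le\epsilon$, for any $\epsilon\le\alpha$.

Good coverage alone does not make a set small. Adding a second exchange to the statistic gives control of the size as well.

**Theorem 2.** Run Algorithm 1 with the appropriate statistic from Appendix A. Each of the following holds with probability at least $1-\delta$.

(a) If $V:=\nu(\mathcal Y)<\infty$, then

$$\mathrm{Err}(\hat C)+\frac{\alpha}{V}\,\mathbb E\Big||\hat C(X)|-v^\star(X)\Big|\le4\epsilon_{\mathcal C}+O(\epsilon_{\rm stat}).$$

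(b) If $\nu$ is Lebesgue measure on $\mathbb R$, every $p_x$ is unimodal, and the candidates output bounded intervals, then

$$\mathrm{Err}(\hat C)+\mathrm{Reg}(\hat C)\le9\epsilon_{\mathcal C}+O(\epsilon_{\rm stat}).$$

Part (b) needs no bounds on densities or on interval lengths. Wherever $|d_x|+r_x<\eta$, the selected interval has coverage above $1-\alpha-\eta$ and is shorter than every set with coverage $1-\alpha+\eta$. This is the conditional volume optimality of Gao et al. (2025), obtained for unimodal laws without their estimate of the conditional distribution function.

**Theorem 3.** The following hold for every selector, randomized or not.

(a) *Rate.* Let $N\ge8$ and $n\ge(\ln N)/\alpha$. There is a realizable instance with $N$ interval predictors and unimodal densities on $[0,1]$ for which, with probability at least $1/2$,

$$\mathrm{Err}(\hat C)\ge\frac16\sqrt{\frac{\alpha\ln N}{n}}\qquad\text{and}\qquad\mathbb E\Big||\hat C(X)|-v^\star(X)\Big|\ge\frac1{12}\sqrt{\frac{\ln N}{\alpha n}}.$$

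(b) *Constants.* Let $\epsilon_1,\epsilon_2\ge0$ satisfy $3\epsilon_1+4\epsilon_2\le\alpha/3$. For every $n$ and $\eta>0$, there is a two-candidate instance in which one candidate has $\mathrm{Err}\le\epsilon_1+\eta$ and $\mathrm{Reg}\le\epsilon_2+\eta$, yet $\mathrm{Err}(\hat C)\ge3\epsilon_1+4\epsilon_2-\eta$ with probability at least $1/3$.

So at constant confidence, the realizable rates in Theorems 1 and 2 are optimal in $n$, $N$ and $\alpha$. Neither constant in Theorem 1 can be lowered, even at the price of raising the other. In particular, the regret term is necessary: having a candidate with perfect conditional coverage is not enough. Theorems 2 and 3 are proved in Appendices A and B.

## 5 Validating One Set against Another

In this section we fix $x$ and drop it from the notation. We write $\bar f:=P_x(f)$, $g:=g_{S,T}$ and $z:=z_{S,T}$.

### 5.1 Warm up: The Rival Is the Oracle

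Let $T$ be an oracle set, and let $S$ be a larger set. Labels in $T\setminus S$ are at least as dense as those in $S\setminus T$, so $\bar g\ge0$. After the exchange, the set $S+g$ contains $T$, so $d(S)+\bar g\ge0$. Thus $d(S)$ is the difference of two nonnegative quantities, and $|d(S)|$ is at most their sum, $d(S)+2\bar g=\bar z$. Since $\bar z$ is linear in $p_x$, its average over inputs can be estimated from one label per input.

### 5.2 The General Case

**Proposition 4.** For any sets $S,T$,

$$\bar z\le|d(S)|+2r(S),\tag{1}$$

$$|d(S)|\le\bar z+2|d(T)|+2r(T).\tag{2}$$

By (1), a nearly oracle set passes the test against every rival. By (2), a set that passes against a nearly oracle rival has nearly correct coverage.

*Proof.* The function $S+g$ lies pointwise between $S$ and $T$, and $\int g\,d\nu=0$. Hence $S+g$ is a set of size $|S|$, which gives $\bar g\le r(S)$. Since $g_{T,S}=-g_{S,T}$, we obtain

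$$-r(T)\le\bar g\le r(S).\tag{3}$$

As $\bar z=\sigma d(S)+(1+\sigma)\bar g$, this proves (1).

For (2), define the *surplus* of the larger set:

$$w:=\begin{cases}(1-b/a)\,O&\text{if }\sigma=1,\\ (1-a/b)\,R&\text{if }\sigma=-1,\\ 0&\text{if }\sigma=0.\end{cases}$$

It is nonnegative, it is symmetric in $(S,T)$, and it has size $|a-b|$. In each case $S-T=O-R=\sigma w-g$ almost everywhere. Therefore

$$d(S)-d(T)=\sigma\bar w-\bar g,\qquad \bar w=\sigma\big(d(S)-d(T)\big)+\sigma\bar g.$$

By (3), $|\bar g|\le\bar g+2r(T)$. Combining these facts,

$$|d(S)-d(T)|\ \le\ \bar w+|\bar g|\ \le\ \bar z+|d(T)|+2r(T)\ =:\ m.\tag{4}$$

The triangle inequality now gives (2). ∎

## 6 Proof of Theorem 1

The argument has two steps:

- By (1), the best candidate $C^\circ$ has a small worst-case statistic, so the winner has one too.
- By (2), the winner's statistic against $C^\circ$ bounds its error.

Obtaining the factor $\sqrt\alpha$ takes some care, because a poor rival can make the variance large. We show that this happens only when the mean is correspondingly far from zero. The lemma is stated for a general statistic so that Theorem 2 can reuse it. Let $\mathcal E(C;C'):=\mathbb E\,\hat{\mathcal E}(C;C')$.

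**Lemma 5.** Run Algorithm 1 with any statistic satisfying $|z_{S,T}|\le\kappa$ and $z_{S,T}\le\kappa(\alpha+1-S)$ pointwise, where $\kappa\ge1$. Let $F\ge\mathrm{Err}$ be a finite function on $\mathcal C$. Suppose that $A\ge\mathrm{Err}(C^\circ)$ and $B\ge0$ satisfy

$$\mathcal E(C^\circ;C)\le A\quad\text{and}\quad F(C)\le\mathcal E(C;C^\circ)+B\qquad\text{for all }C\in\mathcal C.$$

Then, with probability at least $1-\delta$,

$$F(\hat C)\le A+B+20\kappa\sqrt{(\alpha+A+B)\rho}+48\kappa^2\rho.$$

*Proof.* Fix $C,C'$, and let $Z:=z_{C(X),C'(X)}(Y)$, which has mean $\mathcal E=\mathcal E(C;C')$. The marginal miscoverage of $C$ is at most $\alpha+\mathrm{Err}(C)$, so $\mathbb EZ_+\le\kappa(2\alpha+\mathrm{Err}(C))$. Hence

$$\mathbb EZ^2\le\kappa\,\mathbb E|Z|=\kappa(2\,\mathbb EZ_+-\mathcal E)\le4\kappa^2\big(\alpha+\mathrm{Err}(C)+|\mathcal E|\big).$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy $|\hat{\mathcal E}-\mathcal E|\le\sqrt{2\rho\,\mathbb EZ^2}+4\kappa\rho/3$. For any $\eta\in(0,1/4]$, the AM–GM inequality then gives

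$$|\hat{\mathcal E}-\mathcal E|\le\eta\big(\mathrm{Err}(C)+|\mathcal E|\big)+\xi,\qquad\xi:=\eta\alpha+3\kappa^2\rho/\eta.\tag{5}$$

The map $t\mapsto t+\eta|t|$ is increasing, so (5) implies $\hat{\mathcal E}(C^\circ;C')\le(1+2\eta)A+\xi$ for all $C'$. By the choice of $\hat C$, the same bound holds for $\hat{\mathcal E}(\hat C;C^\circ)$.

We may assume $F(\hat C)>B$, so that $\mathcal E(\hat C;C^\circ)\ge F(\hat C)-B>0$. Applying (5) again,

$$\hat{\mathcal E}(\hat C;C^\circ)\ge(1-\eta)\big(F(\hat C)-B\big)-\eta F(\hat C)-\xi\ge(1-2\eta)F(\hat C)-B-\xi.$$

The two bounds together yield

$$F(\hat C)\le\frac{(1+2\eta)A+B+2\xi}{1-2\eta}\le A+B+8\eta(\alpha+A+B)+\frac{12\kappa^2\rho}{\eta}.$$

Take $\eta=\min\{1/4,\ \kappa\sqrt{\rho/(\alpha+A+B)}\}$. ∎

**Proof of Theorem 1.** We have $|g|\le1$, $g\le1-S$ and $|S-(1-\alpha)|\le\min\{1,\alpha+1-S\}$. So the statistic of Definition 2 meets the conditions of Lemma 5 with $\kappa=3$. Averaging (1) and (2) over $X$ verifies the remaining conditions, with $F=\mathrm{Err}$ and

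$$A=\mathrm{Err}(C^\circ)+2\,\mathrm{Reg}(C^\circ),\qquad B=2\,\mathrm{Err}(C^\circ)+2\,\mathrm{Reg}(C^\circ).$$

Since $A+B=\epsilon_{\mathcal C}$, the theorem follows. ∎

## 7 Discussions and Conclusions

### 7.1 Application to Interval Forecasts

**Parametric Endpoints** Suppose that each $p_x$ is unimodal and bounded by $L$. Suppose also that an oracle interval has endpoints $\langle\theta_1,\varphi(x)\rangle$ and $\langle\theta_2,\varphi(x)\rangle$, where $\varphi$ is known and all vectors lie in the unit ball of $\mathbb R^k$. Let $\mathcal C$ come from an $\eta$-net of the parameters, with $\eta=1/(Ln)$ and $N\le(1+2Ln)^{2k}$. Some candidate has both endpoints within $\eta$ of the oracle's, so $|d_x|\le2/n$ and $r_x\le4/n$. Theorem 2(b) then gives

$$\mathrm{Err}(\hat C)+\mathrm{Reg}(\hat C)=\tilde O\big(\sqrt{\alpha k/n}+k/n\big).$$

The dependence on $L$ is logarithmic, and $x\mapsto p_x$ need not be continuous anywhere.

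**Dependent Data** Forecasts are usually compared on time series. Let $(X_t,Y_t)_{t\le n}$ be any process with conditional densities, independent of the learner's randomness. Define $d_t$ and $r_t$ from the law of $Y_t$ given $X_t$ and the past data.

**Proposition 6.** There is a randomized rule that chooses $\hat C_t\in\mathcal C$ before round $t$, evaluates the statistic $O(N)$ times per round, and satisfies, for every $C\in\mathcal C$,

$$\mathbb E\sum_{t\le n}|d_t(\hat C_t(X_t))|\le\mathbb E\sum_{t\le n}\Big(3|d_t(C(X_t))|+4r_t(C(X_t))\Big)+9\sqrt{n\ln N}.$$

*Proof.* We use self-play in an antisymmetric game, as in Dudík et al. (2015). Let

$$\psi_t(C,C'):=z_{C(X_t),C'(X_t)}(Y_t)-z_{C'(X_t),C(X_t)}(Y_t)\in[-6,6].$$

Draw $\hat C_t$ from the exponential-weights distribution $q_t$, and update it with the losses $\psi_t(\cdot,\hat C_t)$. For losses in $[0,1]$, exponential weights has regret at most $\sqrt{(n/2)\ln N}$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). After rescaling,

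$$\sum_t\mathbb E_{C'\sim q_t}\psi_t(C',\hat C_t)+\sum_t\psi_t(\hat C_t,C)\le9\sqrt{n\ln N}.$$

The first sum has mean zero, because $C'$ and $\hat C_t$ are independent draws from $q_t$ and $\psi_t$ is antisymmetric. Finally, (2) for $(S,T)$ and (1) for $(T,S)$ give

$$|d(S)|\le\bar z_{S,T}-\bar z_{T,S}+3|d(T)|+4r(T).$$

Apply this with $S=\hat C_t(X_t)$ and $T=C(X_t)$, sum over $t$, and take expectations. ∎

### 7.2 On the Need for Comparisons

Could a better validation score replace the tournament? Call a selector a *ranking selector* if it uses the data and its own randomness, but not $\mathcal C$, to order all predictors, and then returns the first member of $\mathcal C$. This covers the minimization of any per-candidate score with a fixed tie-breaking order. Examples are a holdout loss, average size subject to coverage tests, and a regression estimate of $\mathrm{Err}$.

**Theorem 7.** For every $n$ there are finite spaces $\mathcal X,\mathcal Y$ on which every ranking selector has a realizable instance with $N=2$ such that $\mathrm{Err}(\hat C)\ge\alpha/6$ with probability at least $1/4$.

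On the same instances, VET returns the oracle with probability $1-\delta$ from $O(\alpha^{-1}\ln(2/\delta))$ samples. The proof, in Appendix B.3, builds three predictors that beat one another in a cycle.

### 7.3 Conclusions

Realizability of the oracle suffices to select for conditional coverage at the usual parametric rate, provided that candidates are compared with each other. Two questions remain open:

- Can the rate for linear endpoints in Section 7.1 be achieved in time polynomial in $k$ and $n$?
- Does Theorem 2(b) extend to multivariate densities with convex level sets, with constants that do not depend on the dimension?

## References

- Askanazi, R., Diebold, F. X., Schorfheide, F., and Shin, M. On the comparison of interval forecasts. *J. Time Series Analysis*, 2018.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.
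- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Braun, S., Jordan, M. I., and Bach, F. Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210, 2026.
- Brehmer, J. R. and Gneiting, T. Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 2021.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Chernozhukov, V., Wüthrich, K., and Zhu, Y. Distributional conformal prediction. *PNAS*, 2021.
- Cohen, L., Mansour, Y., Moran, S., and Shao, H. Probably approximately precision and recall learning. arXiv preprint, 2024.
- Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Dudík, M., Hofmann, K., Schapire, R. E., Slivkins, A., and Zoghi, M. Contextual dueling bandits. *COLT*, 2015.
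- Fissler, T., Frongillo, R., Hlavinová, J., and Rudloff, B. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic J. Statistics*, 2021.
- Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.
- Gibbs, I., Cherian, J. J., and Candès, E. J. Conformal prediction with conditional guarantees. *JRSS B*, 2025.
- Izbicki, R., Shimizu, G., and Stern, R. B. CD-split and HPD-split: Efficient conformal regions in high dimensions. *JMLR*, 2022.
- Kiyani, S., Pappas, G., and Hassani, H. Length optimization in conformal prediction. *NeurIPS*, 2024.
- Lei, J. and Wasserman, L. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.
- Ohn, I. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.
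- Romano, Y., Patterson, E., and Candès, E. J. Conformalized quantile regression. *NeurIPS*, 2019.
- van der Laan, L., Syrgkanis, V., and Kallus, N. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- Vovk, V. Conditional validity of inductive conformal predictors. *ACML*, 2012.
- Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.
- Yang, Y. and Kuchibhotla, A. K. Selection and aggregation of conformal prediction sets. arXiv:2104.13871, 2021.
- Zhou, Z., Zhang, X., Tao, C., and Yang, Y. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. arXiv:2603.27189, 2026.

## A Proof of Theorem 2

We keep the notation of Section 5 and put $\Delta:=|a-b|$. From (4) we will use

$$m\ge\bar w+|\bar g|\ge0,\qquad|d(S)-d(T)|\le m,\qquad|d(S)|\le m+|d(T)|.$$

### A.1 Label Spaces of Finite Volume

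Let $k:=(\Delta/V)(1-S)-w$ if $\sigma=1$, and $k:=0$ otherwise. This removes the surplus of $S$ and spreads at most the same volume over its complement. The statistic is $3z+k$, which meets the pointwise conditions of Lemma 5 with $\kappa=10$.

The function $S+k$ is a set of size at most $|S|$, so $\bar k\le r(S)$. With (1),

$$3\bar z+\bar k\le3|d(S)|+7r(S).\tag{6}$$

If $\sigma=1$, then $\bar k=(\Delta/V)(\alpha-d(S))-\bar w$, so $\alpha\Delta/V\le\bar k+\bar w+|d(S)|$. If $\sigma=-1$, the same calculation with the roles swapped gives $\alpha\Delta/V\le r(T)+\bar w+|d(T)|$. In all cases,

$$\alpha\Delta/V\le\bar k+2m+|d(T)|+r(T).$$

Next, $G$ is concave with $G(v^\star)=1-\alpha$ and $G(V)=1$. So every chord of $G$ on $[0,V]$ with an endpoint at $v^\star$ has slope at least $\alpha/V$, and

$$\frac\alpha V\big||T|-v^\star\big|\le\big|G(|T|)-(1-\alpha)\big|\le|d(T)|+r(T).$$

Add the last two displays and the bound on $|d(S)|$, and substitute the value of $m$:

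$$|d(S)|+\frac\alpha V\big||S|-v^\star\big|\le(3\bar z+\bar k)+6|d(T)|+8r(T).\tag{7}$$

Average (6) and (7) over $X$. Lemma 5 then applies with $A+B=9\,\mathrm{Err}(C^\circ)+15\,\mathrm{Reg}(C^\circ)\le4\epsilon_{\mathcal C}$. ∎

### A.2 Unimodal Densities

For $T=[l,u]$ and $\Delta>0$, define the *collar* $\Gamma:=[l-\Delta,l)\cup(u,u+\Delta]$. Under unimodality, the collar reveals what extra length could gain.

**Lemma 8.** If $p$ is unimodal, then $J:=G(|T|+\Delta)-G(|T|)\le\bar\Gamma+2|d(T)|$.

*Proof.* Let $y_0$ be a mode and $f(s):=\int_s^{s+\Delta}p$. The almost-everywhere derivative $p(s+\Delta)-p(s)$ is nonnegative for $s<y_0-\Delta$, nonincreasing on $(y_0-\Delta,y_0)$, and nonpositive for $s>y_0$. So $f$ is quasi-concave.

The upper level sets of $p$ are intervals, so $G(|T|+\Delta)$ is attained by an interval $W=[s,s+|T|+\Delta]$. Deleting length $\Delta$ from either end of $W$ leaves mass at most $G(|T|)$. Hence $f(s)\ge J$ and $f(s+|T|)\ge J$, and so $f\ge J$ on $[s,s+|T|]$. There are four cases.

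- If $s\in[l,u]$, then $u\in[s,s+|T|]$, so $\bar\Gamma\ge f(u)\ge J$.
- If $s\in[l-\Delta-|T|,\,l-\Delta]$, then likewise $\bar\Gamma\ge f(l-\Delta)\ge J$.
- If $s\in(l-\Delta,l)$, then $W\subseteq T\cup\Gamma$, so $J\le\bar W-\bar T\le\bar\Gamma$.
- Otherwise $W$ and $T$ are disjoint, so $J\le\bar W-\bar T\le1-2\bar T\le-2d(T)$, using $\alpha\le1/2$. ∎

Let $h:=\frac12\mathbf 1_{\Gamma\setminus S}-O$ if $\sigma=1$ and $b<\Delta$, and $h:=0$ otherwise. The statistic is $8z+2h$, which meets the pointwise conditions of Lemma 5 with $\kappa=26$. When $h\neq0$ we have $\int h\,d\nu\le\Delta-a\le0$, and $S+h$ is a set. Thus $\bar h\le r(S)$, and

$$8\bar z+2\bar h\le8|d(S)|+18r(S).\tag{8}$$

We claim that

$$G(|S|)-G(|T|)\le2\bar h+6m+2|d(T)|+r(T).\tag{9}$$

If $\sigma\le0$, the left side is nonpositive and $h=0$, so the claim holds. If $\sigma=1$, then $\bar w=(\Delta/a)\bar O$ and $\bar R=\bar g+(b/a)\bar O$, and we distinguish two cases.

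*Case $b\ge\Delta$.* Here $h=0$, and $T-(\Delta/b)R$ is a set of size $|T|-\Delta$. By concavity,

$$G(|S|)-G(|T|)\le G(|T|)-G(|T|-\Delta)\le r(T)+\frac\Delta b\bar R=r(T)+\frac\Delta b\bar g+\bar w\le r(T)+m.$$

*Case $b<\Delta$.* Here $a<2\Delta$, so $\bar O\le2\bar w\le2m$. Since $\Gamma\cap S\subseteq S\setminus T$,

$$\bar\Gamma\le P_x(\Gamma\setminus S)+\bar O=2\bar h+3\bar O\le2\bar h+6m.$$

Lemma 8 now gives (9).

Finally, $r(S)=G(|S|)-G(|T|)+r(T)+d(T)-d(S)$. Combining this with (9) and (4),

$$|d(S)|+r(S)\le2\bar h+8m+3|d(T)|+2r(T)=(8\bar z+2\bar h)+11|d(T)|+18r(T).\tag{10}$$

Average (8) and (10) over $X$. Lemma 5 then applies with $F=\mathrm{Err}+\mathrm{Reg}$ and $A+B=19\,\mathrm{Err}(C^\circ)+36\,\mathrm{Reg}(C^\circ)\le9\epsilon_{\mathcal C}$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 3(a)

Let $\tau:=\frac13\sqrt{\alpha\ln N/n}\le\alpha/3$. Split $[0,1]$ into consecutive intervals $I_1,I_2,I_3$, with $|I_1|=1/4$ and $|I_2|=\tau/(2\alpha)$. Let $q_0$ and $q_1$ be uniform within each piece, with masses

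$$q_0=(1-\alpha-\tau,\ \tau,\ \alpha),\qquad q_1=(1-\alpha,\ \tau,\ \alpha-\tau).$$

Both densities are at least $1$ on $I_1$, equal to $2\alpha$ on $I_2$, and at most $2\alpha$ on $I_3$. They are therefore nonincreasing, with oracle sets $I_1\cup I_2$ and $I_1$ respectively.

Let $X$ be uniform on $\{0,1\}^N$. Under $P_i$, draw $Y$ from $q_{x_i}$, and let $C_i(x)$ be the oracle set of $q_{x_i}$. Under $P_i$, every $C_j$ with $j\ne i$ has $\mathrm{Err}(C_j)=\tau/2$ and mean size error $\tau/(4\alpha)$.

Let $P_0$ use $q_0$ at every input. Then

$$\mathrm{KL}(P_i^n\|P_0^n)\le\frac n2\,\chi^2(q_1\|q_0)=\frac{n\tau^2}{2}\Big(\frac1{1-\alpha-\tau}+\frac1\alpha\Big)\le\frac{3n\tau^2}{2\alpha}=\frac{\ln N}6.$$

By Fano's inequality, a uniformly random index $i$ is recovered with probability at most $1/6+\ln2/\ln N\le1/2$. ∎

### B.2 Proof of Theorem 3(b)

Use counting measure on the labels $0,1,2,3$ and $K$ background labels. Let $X$ be uniform on $\{1,2\}\times[M]$. For $i=1,2$, let $C_i(x)$ be the *small* set $\{0,1\}$ if $x_1=i$, and the *large* set $\{0,2,3\}$ otherwise.

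Put $\tau:=\alpha/3$. A triple $(c,u,v)$ denotes the law giving masses $1-\alpha+c\tau,\ u\tau,\ v\tau,\ v\tau$ to the labels $0,1,2,3$, with the remainder spread evenly over the background. The small set then has deviation $(c+u)\tau$, and the large set has deviation $(c+2v)\tau$.

To generate a distribution $P_i$, assign each input an independent type, and give it the law in this table.

| Type | Probability | Law where $C_i$ is small | Law where $C_i$ is large |
|---|---|---|---|
| 1 | $(2\epsilon_1+2\epsilon_2)/\tau$ | $(-1,1,1)$ | $(-2,1,1)$ |
| 2 | $2\epsilon_2/\tau$ | $(-1,1,0)$ | $(0,1,0)$ |
| 3 | $\epsilon_1/\tau$ | $(-1,0,0)$ | $(1,0,0)$ |
| 4 | the rest | $(0,0,0)$ | $(0,0,0)$ |

All masses are nonnegative, and label $0$ is a heaviest label when $K\ge1/\tau$. The table gives three facts:

- $C_i$ has $|d|=\tau$ on type 3, and $d=0$ elsewhere.
- The regret of $C_i$ is at most $2/K$, except where it is large and the type is 2. There it is at most $\tau+2/K$.
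- The other candidate has $|d|=\tau$ on types 1, 2 and 3.

Fix $K>\max\{1/\tau,\,4/\eta\}$. By the law of large numbers, with probability tending to one as $M\to\infty$,

$$\mathrm{Err}(C_i)\le\epsilon_1+\eta,\qquad\mathrm{Reg}(C_i)\le\epsilon_2+\eta,\qquad\mathrm{Err}(C_{3-i})\ge3\epsilon_1+4\epsilon_2-\eta.$$

The last two columns have the same average over types. Indeed, they agree in $u$ and $v$, and $c\tau$ has mean $-(3\epsilon_1+4\epsilon_2)$ in both. So, after averaging over types and conditioning on the sampled inputs being distinct, the data have the same law for $i=1$ and $i=2$. The inputs are distinct with probability tending to one.

For some $i$, the selector therefore returns $C_{3-i}$ with probability at least $1/2-o(1)$. For large $M$, some type assignment satisfies the displayed inequalities and has failure probability at least $1/3$. ∎

### B.3 Proof of Theorem 7

Let $X$ be uniform on $[M]$, with $M$ divisible by $3$. Use counting measure on $\mathcal Y=\{0\}\cup[K]$, with $K\ge6$. Put $\tau:=\alpha/(K-2)$, and take $M$ and $K$ so large that $n^2/M+n\tau\le1/12$.

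Independently for each $x$, draw a uniformly random ordered triple of distinct labels $y_1,y_2,y_3\in[K]$. With indices modulo $3$, define

$$A_1=\{0,y_1\},\qquad A_2=\{0,y_2,y_3\},\qquad A_3=\{0,y_2\},\qquad C_i(x)=A_{i+x}.$$

Let the reference law $q_x$ give masses $1-3\alpha/2,\ \alpha/2,\ \alpha/2,\ 0$ to the labels $0,y_1,y_2,y_3$. It spreads the remaining $\alpha/2$ evenly over the other $K-3$ labels.

No order places $C_i$ before $C_{i+1}$ for all three values of $i$. So there is an $i$ such that, on data from the reference law, the selector places $C_{i+1}$ before $C_i$ with probability at least $1/3$. Fix this $i$. We now define a law $p_x$ under which $C_i$ is the oracle.

- **If $(C_i(x),C_{i+1}(x))=(A_1,A_2)$:** keep the masses of $0$ and $y_1$. By a fair coin tossed once for this $x$, spread the remaining $\alpha$ evenly either over $\{y_2,y_3\}$ or over the other $K-3$ labels. Either way, $A_1$ is an oracle set and $|d_x(A_2)|=\alpha/2$. Given the two sets, $p_x$ and $q_x$ have the same conditional expectation: mass $\alpha/4$ on each of $y_2,y_3$, and $\alpha/2$ spread over the other $K-3$ labels.
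- **If the pair is $(A_2,A_3)$:** keep the mass of $0$, give $y_2$ mass $\alpha/2-\tau$, and give every other label mass $\tau$. Then $A_2$ is an oracle set. Given the two sets, $y_1$ is uniform outside $A_2$, so the conditional expectation of $q_x$ is within total variation $\tau$ of $p_x$.
- **If the pair is $(A_3,A_1)$:** let $p_x=q_x$, under which $A_3$ is an oracle set.

For every outcome of the construction, $\{C_i,C_{i+1}\}$ is realizable under $p$. The first case covers a third of the inputs, so $\mathrm{Err}(C_{i+1})\ge\alpha/6$.

Condition on the two predictors and on distinct sampled inputs. The labels are then independent, with the conditional expectations above as their laws. Hence the joint laws of $(C_i,C_{i+1},D)$ under $p$ and under $q$ are within total variation $n^2/M+n\tau\le1/12$.

Under $p$, the selector therefore returns $C_{i+1}$ with probability at least $1/3-1/12=1/4$ on average over the construction, and so also for some fixed outcome of it. ∎
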